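# Deleting One Weight per Neuron Suffices: The Sample Complexity of Mild Random Pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a modest fraction of a network's weights at random before training sometimes improves its test performance. The existing explanation is that keeping a fraction $p$ of the weights multiplies the noise variance by $p$, which predicts almost no effect when $p$ is close to $1$. We show that the effect can be exponential. We train a two-layer weight-normalized ReLU network of width $m$, by minibatch SGD with a constant step size, on a $d$-dimensional classification task with a sparse signal. When $mp(1-p)$ is at least polylogarithmic in $d$, the number of samples necessary and sufficient for generalization is, up to logarithmic factors,
$$1+\sqrt{p(1-p)d}+d/m .$$
In a wide network, every fixed pruning fraction therefore gives $\sqrt d$, and deleting one weight per neuron on average gives $\mathrm{polylog}\,d$. Under SGD, every network with a dense, Gaussian-initialized first layer needs $\Omega(d)$ samples, whatever its depth and width. We also show that mild random pruning is optimal up to logarithms. With any data-independent mask, SGD needs $\Omega(d/m)$ samples, and it needs $\Omega(d)$ if only $o(d)$ weights are deleted.

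## 1 Introduction

The lottery ticket hypothesis (Frankle and Carbin, 2019) drew attention to networks that are pruned before they are trained. Later experiments found that a purely random mask is often competitive with the dense model, and occasionally better (Liu et al., 2022).

Yang et al. (2023) began the theoretical study of this improvement. For a two-layer network and a sparse signal, they showed that mild pruning to density $p$ preserves the signal and multiplies the noise variance by $p$. Their upper bound on the test loss improves accordingly. They also showed that over pruning removes the signal altogether. In their setting the dense network already generalizes, and no lower bound separates it from the pruned one.

Large gains are known for *very sparse* input layers (Warmuth et al., 2021; Edelman et al., 2023). These arise because a neuron with few inputs sees little noise. That reason disappears when each neuron keeps nearly all of its inputs. This leaves the following question.

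> *How much can mild random pruning reduce the number of samples that gradient descent needs, and what is the most that any pruning fraction can achieve?*

We answer it for classification with a sparse signal. Our contributions are as follows.

- **Mild pruning.** Pruning any fixed fraction of the weights lowers the sample complexity from $\Omega(d)$ to $\widetilde O(\sqrt d)$. Pruning a fraction $1/d$ lowers it to $\mathrm{polylog}\,d$ (Theorem 3.1). All layers are trained together, with one step size and no regularizer.
- **Limits of pruning.** For every architecture and every data-independent mask, the gain is at most of the order of the width, and any gain requires $\Omega(d)$ deletions (Theorem 4.1). Mild random pruning meets both limits up to logarithms.
- **The whole curve.** For our network we prove a matching lower bound at every pruning fraction, outside two polylogarithmic windows at the ends (Theorem 4.2). The threshold is symmetric under $p\leftrightarrow1-p$.

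The table summarizes the results for width $m=d^2$ and a signal with polylogarithmically many nonzero entries.

| Pruned fraction $1-p$ | Samples needed |
|---|---|
| $o(1/m)$, including $0$ | $\Omega(d)$ |
| $1/d$ | $\mathrm{polylog}\,d$ |
| $d^{-a}$ with $0<a<1$ | $\widetilde\Theta(d^{(1-a)/2})$ |
| any constant in $(0,1)$ | $\widetilde\Theta(\sqrt d)$ |
| $1-1/d$ | $\mathrm{polylog}\,d$ |
| $1-o(1/m)$ | no number suffices |

The mechanism differs from noise reduction. All neurons learn the *same* noisy vector, up to sign, and differ only in their deleted entries. The output layer subtracts them from one another, which cancels the shared noise and exposes individual coordinates.

### 1.1 Related Works

**Theory of pruning before training.** Zhang et al. (2021) bound the sample complexity when the mask is informed by a sparse teacher. Vural and Erdogdu (2024) learn sparse features with a mask computed from the labels. Edelman et al. (2023) trade width for samples on parities by initializing sparsely. Our masks use no data, and our neurons can be almost dense. In the kernel regime, random pruning with rescaling leaves the limiting tangent kernel unchanged (Yang and Wang, 2023); see Pham et al. (2026) for other masks. He et al. (2022) observed empirically that test error can be non-monotone in sparsity.

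**Limits of dense networks.** Our general lower bounds adapt the rotation argument of Ng (2004), Li et al. (2021) and Warmuth et al. (2021, 2024), and the span argument of Warmuth and Vishwanathan (2005). The $\Omega(d)$ barrier for fully dense layers is due to this line of work. Warmuth et al. (2021) contrast it with a network that has one edge per input, and interpret the contrast as showing that a sparse input layer is needed. We show that density $1-1/d$ is enough.

**Training dynamics.** We use three known ideas. One large gradient step can produce useful features (Ba et al., 2022; Damian et al., 2022). Normalization reduces the effective step size as weights grow (Arora et al., 2019). Gradient descent on a product of two parameters behaves like exponentiated gradient (Kivinen and Warmuth, 1997; Amid and Warmuth, 2020). None of these breaks the $\Omega(d)$ barrier in a dense network.

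## 2 Preliminaries and Problem Formulation

**Notations.** We write $\odot$ for the entrywise product, $\|\cdot\|$ for the Euclidean norm, $\sigma(z)=\max\{z,0\}$ and $\ell(z)=\log(1+e^{-z})$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$. The symbols $\widetilde O$, $\widetilde\Theta$ and $\lesssim$ hide powers of $\log d$. Constants may depend on the signal strength $R$ below and on the exponents in our $\mathrm{poly}$ and $\mathrm{polylog}$ assumptions.

### 2.1 Settings

**Definition 2.1 (Data distribution).** The signal $\mu\in\mathbb R^d$ has constant norm $R>0$ and support $S$ of size $s\le d/2$. It satisfies $s\|\mu\|_\infty^2\le\mathrm{polylog}\,d$, which is automatic when $s\le \mathrm{polylog}\,d$. A sample from $\mathcal D$ consists of $x\sim\mathcal N(0,I_d)$ and $y\in\{\pm1\}$ with
$$\mathbb P(y\mid x)=\frac1{1+e^{-y\langle\mu,x\rangle}}.$$

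The generalization loss of a predictor $F$ is $L_{\mathcal D}(F)=\mathbb E\,\ell(yF(x))$. Random guessing has loss $\log2$. The Bayes loss $L^\star<\log 2$ is attained by $\langle\mu,\cdot\rangle$.

**Network architecture and random pruning.** We use a weight-normalized network (Salimans and Kingma, 2016) of even width $m$:
$$F(x)=\sum_{r=1}^m a_r\,\sigma\!\left(\gamma_r\frac{\langle w_r,\bar x\rangle}{\|w_r\|}\right),\qquad \bar x=(1,x).$$
The masks $M_r\in\{0,1\}^d$ have i.i.d. Bernoulli$(p)$ entries. If $M_{ri}=0$, the weight $w_{ri}$ is held at zero. The bias $w_{r0}$ is not pruned. Throughout,
$$v=p(1-p).$$

**Gradient descent algorithm.** Let $\varepsilon_r=(-1)^r$. We initialize $a_r=\varepsilon_r\alpha$, $\gamma_r=2\alpha$ and $w_{r0}=\sigma_0$. The surviving weights are i.i.d. $\mathcal N(0,\sigma_0^4)$. The $n=Qb$ training samples are split into $Q=\lceil\log d\rceil$ minibatches $B_0,\dots,B_{Q-1}$ of size $b$. Step $t$ is a gradient step of size $\eta$, in all unpruned parameters, on the average loss $L_t$ over $B_{t\bmod Q}$.

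We write $F^{(t)}$ for the network after $t$ steps. Since the labels are noisy, both the upper and the lower bounds allow early stopping, and concern
$$L_{\rm best}=\min_{0\le t\le T}L_{\mathcal D}(F^{(t)}).$$

**Condition 2.2.** (1) $n\le d$. (2) $\eta\le d^{-10}$ and $m\alpha^2\le d^{-10}$. (3) $T\ge d^2/\eta$. (4) $\sigma_0\le\eta\alpha^2/T$. (5) $m,T,1/\alpha,1/\sigma_0\le\mathrm{poly}(d)$.

Item (1) is the high-dimensional regime. Items (2)–(4) ask for a small step size, a small initialization and enough steps; the exponents are not optimized. Item (5) keeps training polynomial. None of the items involves $p$ or $\mu$.

## 3 Mild Pruning

### 3.1 Main result

**Theorem 3.1 (Main Theorem for Mild Pruning).** Under Condition 2.2 there is a constant $C$ with the following property. If $mv\ge\log^Cd$ and
$$n\ \ge\ \Big(s+\sqrt{sd\,\min\{1,sv\}}+\frac{sd}m\Big)\log^Cd,$$
then w.h.p. $L_{\rm best}\le L^\star+o(1)$.

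Three cases are worth stating separately.

1. For any fixed $p\in(0,1)$ and $m\ge\sqrt{sd}$, $\widetilde O(\sqrt{sd})$ samples suffice.
2. For $p=1-1/d$ and $m\ge2d\log^Cd$, $\widetilde O(s)$ samples suffice. This is the usual rate of sparse regression, up to logarithms.
3. Let $s\le\mathrm{polylog}\,d$ and $4\log^C d\le m\le d$. For $1-p=2\log^Cd/m$, $\widetilde O(d/m)$ samples suffice.

In the last two cases, the smallest permitted width in case 2 and every width in case 3 require only $\widetilde O(d)$ deletions in total. The first case does not need normalization.

**Proposition 3.2.** Fix $p\in(0,1)$ and consider the masked network $\sum_ra_r\sigma(\langle w_r,x\rangle)$, with $w_r=0$ and $a_r=\varepsilon_r$ initially and $\sigma'(0)=1$. Take one gradient step of size $2$ on $B_0$. Then fit $a$ by logistic regression on $B_1$ with a suitable ridge penalty. If $m$ and $n\le d$ satisfy the bounds of Theorem 3.1, the result has loss $L^\star+o(1)$ w.h.p.

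### 3.2 Proof Outline

Let $g=\frac1b\sum_{j\in B_0}y_jx_j$, and for this outline take $s=1$. The vector $g$ contains a signal of constant size and noise of norm about $\sqrt{d/n}$.

**Feature Growing Phase.** Because of the positive bias, every neuron is initially active on every sample. Because $\|w_r\|$ is small, the first step is very large, and it turns $w_r$ toward $\pm g\odot M_r$. After that $\|w_r\|$ is large and the direction hardly moves (Lemma B.1).

For $p\ge1/2$ and $n\ll d$, each neuron is now almost pure noise. However,
$$\langle g\odot M_r,x\rangle=p\langle g,x\rangle+\sum_i(M_{ri}-p)g_ix_i .$$
The first term is shared by all neurons. The second has size about $\Delta=\sqrt{vd/n}+1$. Output weights proportional to the centered mask entries $M_{ri}-p$ cancel the shared term and recover $g_ix_i$ (Lemma B.2).

**Converging Phase.** The quantities $\gamma_r\pm a_r$ are updated multiplicatively. SGD therefore matches the training loss of any combination of the neurons, using an $\ell_1$ norm that is larger by at most logarithmic factors (Lemma B.3).

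**Generalization Analysis.** Even the good combination has an $\ell_1$ norm too large for the usual bound. But the shared term contributes only two functions, and a bounded training loss forces their coefficients to be small. The generalization gap is then of order $\Delta/\sqrt n$ (Lemma B.4), which vanishes once $n\gg1+\sqrt{vd}$.

## 4 Limits of Pruning

Our first lower bounds do not depend on the architecture. A *span learner* receives data-independent masks $M_1,\dots,M_m$. It also receives initial vectors $w_r^{(0)}\in\mathbb R^d$ whose surviving entries are i.i.d. centered Gaussians, possibly of variance zero. It outputs $\mathrm{poly}(d)$ predictors of the form
$$x\mapsto\Phi(\langle w_1,x\rangle,\dots,\langle w_m,x\rangle),\qquad w_r\in\mathrm{span}\{w_r^{(0)},M_r\odot x_1,\dots,M_r\odot x_n\},$$
and $L_{\rm best}$ is the smallest of their losses. The learner is *equivariant* if $\Phi$ and the coefficients of each $w_r$ depend on the inputs and initial vectors only through the inner products among these spanning vectors.

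Any network whose first layer is a masked linear map is an equivariant span learner under GD or SGD. Indeed, each update of $w_r$ combines its earlier values with the vectors $M_r\odot x_j$, and by induction the coefficients depend only on such inner products. This covers arbitrary upper layers, biases, normalization, step sizes, momentum and weight decay. It does not cover coordinatewise methods such as Adam.

**Theorem 4.1 (Lower Bounds for All Architectures).** Suppose either that the masks are Bernoulli$(p)$ and $\mu$ is fixed, or that the masks are arbitrary and $\mu$ undergoes an independent, uniformly random signed permutation. Let $D_{\rm keep}$ and $D_{\rm del}$ be the expected numbers of kept and deleted first-layer weights.

1. Every span learner has
$$\mathbb E L_{\rm best}\ge\log2-\frac{R^2\min\{m(n+1),D_{\rm keep}\}}{4d}.$$
2. Every equivariant span learner has
$$\mathbb E L_{\rm best}\ge\log2-\frac{R^2(D_{\rm del}+n)}{4d}-o(1).$$

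Case 3 above is therefore optimal, up to logarithms, in both samples and deletions. The theorem also gives the first and last rows of the table. The next result covers the range between them.

**Theorem 4.2 (Sharp Threshold).** Assume Condition 2.2 and $s\le\mathrm{polylog}\,d$, and let
$$n^\star=1+\sqrt{p(1-p)d}+d/m .$$
There is a constant $C$ such that, if $mv\ge\log^Cd$, the network of Section 2 satisfies the following w.h.p.

1. If $n\ge n^\star\log^Cd$, then $L_{\rm best}\le L^\star+o(1)$.
2. If $n\le n^\star/\log^Cd$, then $L_{\rm best}\ge\log2-o(1)$.
3. If $n\le\min\{m,\sqrt{vd}\}/\log^Cd$, some iterate nevertheless has training loss at most $1/d$.

**Remark 4.3.** In items 2 and 3 the pruned network can represent the Bayes predictor exactly, using two neurons for each signal coordinate. Its failure is thus not a lack of expressiveness, in line with a suggestion of Yang et al. (2023).

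**Proof Outline.** When $n\ll\sqrt{vd}$, the differences between neurons can memorize the sample at a much smaller $\ell_1$ cost than representing the signal. Lemma B.3 then keeps the norm of every iterate too small for the network to depend appreciably on $\langle\mu,x\rangle$. The full proofs are in Appendices C and D.

## 5 Discussion and Future Direction

A random mask can help without making any neuron less noisy. It is enough that the mask makes otherwise identical neurons differ in a few coordinates.

Our analysis has several limitations. The target is linear, and the initialization makes the first layer move essentially once. The term $\sqrt{vd}$ is sharp for the cross-entropy loss of this training procedure, and we do not claim it for classification error or for other procedures. It would be interesting to find the best exponent that any gradient method can reach at a fixed pruning fraction and polynomial width. It is also open whether mild pruning gives comparable gains for nonlinear targets or larger initializations.

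## A Preliminary for Analysis

Write $\Lambda=\log d$. The powers of $\Lambda$ hidden in $\lesssim$ never depend on the constant $C$ of the theorems, which is chosen last.

The component of $x$ orthogonal to $\mu$ is independent of $y$. Hence $\mathbb Eg=\lambda\mu$, where
$$\lambda=R^{-2}\,\mathbb E[\langle\mu,x\rangle\tanh(\langle\mu,x\rangle/2)]$$
is a positive constant.

Let $e_0$ be the bias direction and $\nu_r=\|g\odot M_r\|$. Define the unit vectors
$$u=(0,g)/\|g\|,\qquad u_r=\varepsilon_r(0,g\odot M_r)/\nu_r,$$
with $u_r=e_0$ if $M_r=0$. For $\kappa\in\mathbb R^m$ let
$$F_\kappa(x)=\sum_r\kappa_r\sigma(\langle u_r,\bar x\rangle).$$
Finally, set
$$\nu=\Lambda(\sqrt p\,\|g\|+\|g\|_\infty),\qquad \rho=\Lambda\Big(\sqrt{1-p}+\frac{\|g\|_\infty}{\|g\|}\Big),\qquad\Delta=\sqrt v\,\|g\|+\|g\|_\infty .$$

**Lemma A.1.** W.h.p., for all $i\le d$, $j\le n$ and $r\le m$:

1. $\|x_j\|_\infty\le\Lambda$, $\|\bar x_j\|\le d$ and $\|w_r^{(0)}-\sigma_0e_0\|\le d\sigma_0^2$.
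2. $|g_i-\lambda\mu_i|\le\Lambda/\sqrt b$ and $|g_i|\ge d^{-3}$.
3. $\nu_r\le\nu$ and $\|u_r-\varepsilon_ru\|\le\rho$.

*Proof.* Item 1 and the first half of item 2 follow from sub-Gaussian tails and a union bound. Each coordinate of $yx$ has density at most $2/\sqrt{2\pi}<1$, so $g_i$ has density at most $b\le d$. Thus $\min_i|g_i|<d^{-3}$ has probability at most $2/d$.

Given $g$, the Chernoff bound shows that w.h.p., for all $r$,
$$\nu_r^2\le2p\|g\|^2+O(\Lambda)\|g\|_\infty^2,\qquad\|g-g\odot M_r\|^2\le2(1-p)\|g\|^2+O(\Lambda)\|g\|_\infty^2 .$$
Moreover $\|u_r-\varepsilon_ru\|\le2\|g-g\odot M_r\|/\|g\|$, also when $M_r=0$. This gives item 3. ∎

We work on this event. Since $n\le d$, it gives $\|g\|\lesssim\sqrt{d/n}$, and therefore
$$\|g\|_\infty\lesssim \frac1{\sqrt s}+\frac1{\sqrt n},\qquad\nu\lesssim\sqrt{\frac{pd}n}+1,\qquad\rho\lesssim1,\qquad\nu\rho\lesssim\Delta\lesssim\sqrt{\frac{vd}n}+\|g\|_\infty .\tag{1}$$

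We next record the updates. Write $\hat w_r=w_r/\|w_r\|$. At step $t$, let
$$\xi_j=-y_j\ell'(y_jF^{(t)}(x_j)),\qquad q_r^{(t)}=\frac1b\sum_{j\in B_{t\bmod Q}}\xi_j\,\sigma(\langle\hat w_r^{(t)},\bar x_j\rangle).$$
Since $|\ell'|\le\min\{1,\ell\}$,
$$|q_r^{(t)}|\le d,\qquad (q_r^{(t)})^2\le d^2L_t(F^{(t)}).\tag{2}$$
While $\gamma_r>0$, the step adds $\eta q_r\gamma_r$ to $a_r$ and $\eta q_ra_r$ to $\gamma_r$. Equivalently,
$$(\gamma_r\pm a_r)^{(t+1)}=(1\pm\eta q_r^{(t)})(\gamma_r\pm a_r)^{(t)}.\tag{3}$$
Both factors lie in $[1/2,2]$, so $\gamma_r>|a_r|$ at all times.

Let $\Gamma_t=\sum_r(a_r^{(t)})^2+\sum_r(\gamma_r^{(t)})^2$. Let $T^\star$ be the first time at which $\Gamma_t>d^2$, or $T$ if there is no such time up to $T$. We will also use the inequality $\ell(z')\le e^{|z-z'|}\ell(z)$, which follows from $|\ell'|\le\ell$.

## B Proof of Theorem 3.1

### B.1 Feature Growing Phase

**Lemma B.1.** For $1\le t\le T^\star$ and all $r$, $\|\hat w_r^{(t)}-u_r\|\le d^{-5}$.

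*Proof.* A step adds to $w_r$ the vector
$$\frac{\eta a_r\gamma_r}{\|w_r\|}(I-\hat w_r\hat w_r^\top)\,\frac1b\sum_{j}\xi_j\,\sigma'(\langle\hat w_r,\bar x_j\rangle)\,(1,M_r\odot x_j),\tag{4}$$
where the sum is over the current batch. If $M_r=0$ this vector vanishes, and $\hat w_r=e_0$ throughout. Otherwise $\nu_r\ge d^{-3}$.

At $t=0$ we have $\|\hat w_r-e_0\|\le2d\sigma_0$, so $0<\langle\hat w_r,\bar x_j\rangle\le2$ for all $j$. Hence $\sigma'=1$ in (4), $|F^{(0)}(x_j)|\le4m\alpha^2$, and $\xi_j=y_j/2+O(m\alpha^2)$. Put $K=\eta\alpha^2/\|w_r^{(0)}\|$, which is at least $T/2$. Then
$$\big\|w_r^{(1)}/K-\varepsilon_r(0,g\odot M_r)\big\|=O(dm\alpha^2+d^2\sigma_0+\sigma_0/K)=O(d^{-9}).$$
It follows that $\|\hat w_r^{(1)}-u_r\|=O(d^{-6})$ and $\|w_r^{(1)}\|\ge T/(4d^3)$.

The vector (4) is orthogonal to $w_r$, so $\|w_r\|$ never decreases. Before time $T^\star$ we have $|a_r\gamma_r|\le d^2$, so each later step turns $w_r$ by an angle of at most $\eta d^3/\|w_r\|^2$. These angles sum to at most $16\eta d^9/T\le d^{-6}$. ∎

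The next lemma is the cancellation of the shared noise.

**Lemma B.2 (Cancellation).** Suppose $mv\ge1$, and let $c\in\mathbb R^d$ be a function of the training set. W.h.p. there is $\theta\in\mathbb R^m$ with
$$\|\theta\|_1\lesssim\min\{\|c\|_1,\|c\|/\sqrt v\},\qquad\|\theta\|\lesssim\|c\|/\sqrt{mv},$$
such that $\kappa=(\theta_r\nu_r)_r$ satisfies
$$\max_{j\le n}|F_\kappa(x_j)-\langle c\odot g,x_j\rangle|\lesssim\frac{\|c\|\Delta}{\sqrt{mv}} .$$

*Proof.* Condition on the training set, so that only the masks are random. For $\varepsilon=\pm1$, let $\mathrm{av}_\varepsilon$ denote the average over the $m/2$ neurons with $\varepsilon_r=\varepsilon$. Define
$$Y_r=\frac{\langle c,M_r-p\mathbf 1\rangle}{v},\qquad\theta_r=\frac{2\varepsilon_r}m\,(Y_r-\mathrm{av}_{\varepsilon_r}Y).$$
We have $\mathbb EY_r=0$, $\mathbb EY_r^2=\|c\|^2/v$ and $\mathbb E|Y_r|\le2\|c\|_1$. Also $\|\theta\|_1\le\frac4m\sum_r|Y_r|$ and $\|\theta\|^2\le\frac4{m^2}\sum_rY_r^2$. Markov's inequality gives the two norm bounds.

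Fix a training input $x$ and put
$$Z_r=\langle g\odot x,M_r-p\mathbf 1\rangle,\qquad H_r=\sigma(\varepsilon_r\langle g\odot M_r,x\rangle)-\sigma(\varepsilon_rp\langle g,x\rangle).$$
Then $|H_r|\le|Z_r|$. The $\theta_r$ sum to zero within each sign class, so
$$F_\kappa(x)=\sum_r\theta_rH_r=\sum_{\varepsilon=\pm1}\varepsilon\,\big[\mathrm{av}_\varepsilon(YH)-\mathrm{av}_\varepsilon Y\cdot\mathrm{av}_\varepsilon H\big].$$
Because $\sigma(z)-\sigma(-z)=z$ and $\mathbb EY_r=0$,
$$\mathbb E\sum_\varepsilon\varepsilon\,\mathrm{av}_\varepsilon(YH)=\mathbb E\big[Y_1\langle g\odot M_1,x\rangle\big]=\langle c\odot g,x\rangle .$$

It remains to bound the fluctuations. Rosenthal's inequality (see Johnson et al., 1985) states that for independent centered $X_i$ and $k\ge2$,
$$\Big\|\sum_iX_i\Big\|_{L^k}\le O(k)\Big[\Big(\sum_i\mathbb EX_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E|X_i|^k\Big)^{1/k}\Big].$$
Take $k=2\lceil\log(md)\rceil$, so that $m^{1/k},d^{1/k}\le e$. Applied across coordinates, the inequality gives $\|Z_r\|_{L^{2k}}\lesssim\Delta$ and $\|Y_r\|_{L^{2k}}\lesssim\|c\|/v$. Expanding the product and using $\mathbb E(M_{ri}-p)^4\le v$ gives
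$$\mathbb E[Y_r^2Z_r^2]\le3\|c\|^2\|g\odot x\|^2+\frac1v\sum_ic_i^2g_i^2x_i^2\lesssim\frac{\|c\|^2\Delta^2}v .$$
Applied across neurons, the inequality now yields
$$\|\mathrm{av}_\varepsilon(YH)-\mathbb E\,\mathrm{av}_\varepsilon(YH)\|_{L^k}\lesssim\frac{\|c\|\Delta}{\sqrt{mv}}+\frac{\|c\|\Delta}{mv}.$$
Finally, $\|\mathrm{av}_\varepsilon H\|_{L^k}\lesssim\Delta$, and Chebyshev's inequality gives $|\mathrm{av}_\varepsilon Y|\lesssim\|c\|/\sqrt{mv}$ w.h.p. A variable exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}\le d^{-2}$. A union bound over the $n\le d$ inputs completes the proof. ∎

### B.2 Converging Phase

**Lemma B.3.** For every $\kappa$ with $\|\kappa\|_1\le d^2$ and every $1\le t\le T^\star$,
$$\frac{\Gamma_t}4+\eta\sum_{\tau=1}^{t-1}\Big[(1-\tfrac1d)L_\tau(F^{(\tau)})-(1+\tfrac1d)L_\tau(F_\kappa)\Big]\le A(\kappa):=1+\|\kappa\|_1\log\frac{6d}\alpha .$$

*Proof.* Write $E=\sum_{\tau=1}^{t-1}L_\tau(F^{(\tau)})$. Replace each $u_r$ in $F_\kappa$ by $\hat w_r^{(\tau)}$. By Lemma B.1 this changes the training outputs by at most $d^{-2}$, so it multiplies the loss by at most $1+1/d$. Convexity of $\ell$ then gives
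$$L_\tau(F^{(\tau)})-(1+\tfrac1d)L_\tau(F_\kappa)\le\sum_r(\kappa_r-a_r^{(\tau)}\gamma_r^{(\tau)})\,q_r^{(\tau)}.\tag{5}$$

We have $(\gamma_r\pm a_r)^{(1)}\ge\alpha/2$. Since $\Gamma_{t-1}\le d^2$, we also have $(\gamma_r\pm a_r)^{(t)}\le3d$. Take logarithms in (3), and use (2) together with $z-z^2\le\log(1+z)$ for $|z|\le1/2$. This gives
$$\Big|\eta\sum_{\tau=1}^{t-1}q_r^{(\tau)}\Big|\le\log\frac{6d}\alpha+\eta^2d^2E.\tag{6}$$

For $\tau<T^\star$, the update rule and (2) also give
$$\Gamma_{\tau+1}-\Gamma_\tau\le4\eta\sum_ra_r^{(\tau)}\gamma_r^{(\tau)}q_r^{(\tau)}+\eta^2d^4L_\tau(F^{(\tau)}).\tag{7}$$

Multiply (5) by $\eta$, sum over $\tau$, and insert (6) and (7). The second-order terms total at most $2\eta^2d^4E\le\eta E/d$, and $\Gamma_1\le20m\alpha^2\le1$. ∎

### B.3 Generalization Analysis

**Lemma B.4.** Suppose $b\ge\Lambda^2$. W.h.p., for all $k\in\{1,\dots,Q-1\}$ and all $\kappa$ with $\|\kappa\|_1\le d^2$,
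$$L_{\mathcal D}(F_\kappa)-L_k(F_\kappa)\lesssim\frac{1+L_k(F_\kappa)+\rho\|\kappa\|_1}{\sqrt n}.$$

*Proof.* Condition on $B_0$ and the masks, which are independent of $B_k$. Let $K_\varepsilon=\sum_{r:\varepsilon_r=\varepsilon}\kappa_r$ and write
$$F_\kappa(x)=\sum_{\varepsilon=\pm1}K_\varepsilon\,\sigma(\varepsilon\langle u,\bar x\rangle)+\sum_r\rho\kappa_r\psi_r(x),\qquad\psi_r(x)=\frac{\sigma(\langle u_r,\bar x\rangle)-\sigma(\varepsilon_r\langle u,\bar x\rangle)}\rho .$$
By Lemma A.1, each of these $m+2$ functions is bounded in absolute value by $|\langle e,\bar x\rangle|$ for some $e$ with $\|e\|\le1$. Clip them to $[-\Lambda,\Lambda]$. W.h.p. this changes no value on $B_1,\dots,B_{Q-1}$, and it changes $L_{\mathcal D}(F_\kappa)$ by $d^{-\omega(1)}$.

We use the standard $\ell_1$ bound (Shalev-Shwartz and Ben-David, 2014, Theorem 26.15). For combinations of $m+2$ fixed functions bounded by $\Lambda$, with coefficient $\ell_1$ norm at most $W\ge1$, it bounds the generalization gap by $O(\Lambda W\sqrt{\log(md)/b})$ with probability $1-1/d$. A union bound over $k$ and over dyadic $W\le d^3$ gives
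$$L_{\mathcal D}(F_\kappa)-L_k(F_\kappa)\lesssim\frac{1+|K_{+1}|+|K_{-1}|+\rho\|\kappa\|_1}{\sqrt n} .$$

It remains to bound $K_\varepsilon$. We have $\mathbb P(\varepsilon\langle u,\bar x\rangle\ge1)>0.15$ and $\mathbb P(|\langle\mu,x\rangle|>3R)<0.01$. So for either label $y'$, the event $\{\varepsilon\langle u,\bar x\rangle\ge1,\ y=y'\}$ has probability at least a constant $2c_0>0$. W.h.p. each of these four events contains a fraction at least $c_0$ of every $B_k$.

Choose $y'$ opposite to the sign of $K_\varepsilon$. On the corresponding samples,
$$\ell(yF_\kappa(x))\ge-yF_\kappa(x)\ge|K_\varepsilon|-\Lambda\rho\|\kappa\|_1.$$
Hence $|K_\varepsilon|\le L_k(F_\kappa)/c_0+\Lambda\rho\|\kappa\|_1$. ∎

**Proof of Theorem 3.1.** Since $n\ge s$, (1) gives $\Delta\lesssim\sqrt{vd/n}+s^{-1/2}$. Apply Lemma B.2 with $c=\mathbf 1_S/\lambda$. The resulting $\kappa$ has approximation error
$$\lesssim\sqrt{\frac{sd}{mn}}+\frac1{\sqrt{mv}}.$$
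Moreover $A(\kappa)\lesssim1+s\nu\lesssim d^{3/2}$, and
$$\frac{\rho A(\kappa)}{\sqrt n}\lesssim\frac{1+\min\{s,\sqrt{s/v}\}\,\Delta}{\sqrt n}\lesssim\frac{\sqrt{sd\min\{1,sv\}}}n+\sqrt{\frac sn}\le2\Lambda^{-C/2}.\tag{8}$$

Next, $\|c\odot g-\mu\|\lesssim\sqrt{s/n}$ by Lemma A.1. For $j\notin B_0$ the input $x_j$ is independent of $g$, so w.h.p. $|\langle c\odot g-\mu,x_j\rangle|\lesssim\sqrt{s/n}$ for all such $j$. For $j\in B_0$ the same holds after removing the term $y_jx_j/b$ from $g$, and that term contributes $\lesssim s/n$. For large $C$ we conclude that
$$\max_j|F_\kappa(x_j)-\langle\mu,x_j\rangle|=o(1).$$
By Chebyshev's inequality, $\langle\mu,\cdot\rangle$ has loss $L^\star+o(1)$ on all $Q$ batches. So $L_\tau(F_\kappa)\le L^\star+o(1)\le1$ for every $\tau$.

Let $N$ be a multiple of $Q$ with $\Lambda A(\kappa)\le\eta N\le2\Lambda A(\kappa)$. Then $N<T$. For $1\le t\le\min\{T^\star,N+1\}$, Lemma B.3 gives
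$$\Gamma_t\le20\Lambda A(\kappa)<d^2.$$
Hence $T^\star\ge N+1$. Applying the lemma at $t=N+1$,
$$\frac1N\sum_{\tau=1}^NL_\tau(F^{(\tau)})\le L^\star+o(1).$$
Losses are nonnegative, and only a fraction $1/Q$ of these steps use $B_0$. So some step $\tau\le N$ that uses another batch has $L_\tau(F^{(\tau)})\le L^\star+o(1)$.

Let $\kappa'=(a_r^{(\tau)}\gamma_r^{(\tau)})_r$. Then $\|\kappa'\|_1\le\Gamma_\tau\lesssim A(\kappa)$. By Lemma B.1, $|F^{(\tau)}(x)-F_{\kappa'}(x)|\le d^{-3}\|\bar x\|$ for all $x$. Lemma B.4 and (8) now give $L_{\mathcal D}(F^{(\tau)})\le L^\star+o(1)$ for large $C$. ∎

**Proof of Proposition 3.2.** The gradient step gives $w_r=\varepsilon_rg\odot M_r$, so the network equals $F_\kappa$ with $\kappa_r=a_r\nu_r$. The vector $\theta$ used in the preceding proof has loss $L^\star+o(1)$ on $B_1$, and $\|\theta\|^2\lesssim s/m$.

Use the penalty $m\|a\|^2/(s\Lambda^{C'})$, with $C'$ large enough that its value at $\theta$ is $o(1)$. The minimizer then has loss at most $L^\star+o(1)$ on $B_1$, and $\|a\|_1\le\sqrt m\,\|a\|\lesssim\sqrt s$. By Lemma B.4 and (1), its generalization gap is $\lesssim\sqrt{sd}/n+n^{-1/2}$. This is $o(1)$ for large $C$. ∎

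## C Proof of Theorem 4.1

We start with an elementary bound. Suppose that, given some information $\mathcal F$ about everything but the test label, $\langle\mu,x\rangle$ equals a known number $z$ plus a symmetric random variable. The function $\tanh(\cdot/2)$ is odd and $\frac12$-Lipschitz, so $|\mathbb E[y\mid\mathcal F]|\le|z|/2$. A random sign with mean $\beta$ has entropy at least $\log2-\beta^2$. Therefore
$$H(y\mid\mathcal F)\ge\log2-\mathbb Ez^2/4.\tag{9}$$
Any prediction based on $\mathcal F$ has expected loss at least $H(y\mid\mathcal F)$.

**Item 1.** Let $P$ be the projection onto the span of all the vectors $w_r^{(0)}$ and $M_r\odot x_j$. Every output depends on a test input only through $Px$. Fix $\mu$ and the training run, and apply (9) with $z=\langle P\mu,x\rangle$. This gives
$$L_{\rm best}\ge\log2-\|P\mu\|^2/4.\tag{10}$$

The projection $P$ does not involve the labels. For Bernoulli masks its law is invariant under signed permutations, so $\mathbb EP$ is a multiple of $I$. For arbitrary masks, $\mu$ is independent of $P$ and $\mathbb E\mu\mu^\top=R^2I/d$. In both cases
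$$\mathbb E\|P\mu\|^2=R^2\,\mathbb E[\mathrm{rank}\,P]/d.$$
The rank is at most $m(n+1)$, and at most the number of kept weights.

**Item 2.** Let $J$ be the set of coordinates deleted from at least one neuron, and let $U$ be its complement. Then $\mathbb E|J|\le D_{\rm del}$.

An orthogonal map that fixes $\mathbb R^J$ pointwise commutes with every mask and preserves the law of the initialization. Applying it to $\mu$, the inputs and the initial vectors preserves the labels and all inner products. By equivariance it preserves $L_{\rm best}$. We may therefore assume that, given the masks and $\mu_J$, the vector $\mu_U$ is uniform on its sphere.

Draw $N=\lceil\sqrt d\,\rceil$ fresh samples $(x'_k,y'_k)$. Let $\mathcal G$ consist of the masks, the initialization, the learner's randomness, the training set and the fresh inputs. Let $\hat t$ be the index of the best output. It takes $\mathrm{poly}(d)$ values, so
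$$N\,\mathbb EL_{\rm best}\ge H(y'_1,\dots,y'_N\mid\mathcal G,\hat t)\ge\sum_{k=1}^NH(y'_k\mid\mathcal G,y'_{<k})-O(\Lambda).$$

Let $P_k$ be the projection onto $\mathbb R^J+\mathrm{span}\{x_1,\dots,x_n,x'_1,\dots,x'_{k-1}\}$. The labels seen before $y'_k$ depend on $\mu$ only through $P_k\mu$, and the reflection $2P_k-I$ preserves the conditional law of $\mu$. So $(I-P_k)\mu$ is symmetric given $\mathcal G$, $y'_{<k}$ and $P_k\mu$. Conditioning on $P_k\mu$ can only lower the entropy. Thus (9), with $z=\langle P_k\mu,x'_k\rangle$, bounds the $k$-th term below by $\log2-\mathbb E\|P_k\mu\|^2/4$.

Finally, by exchangeability of the coordinates,
$$\mathbb E\|P_k\mu\|^2\le\mathbb E\|\mu_J\|^2+(n+N)\,\mathbb E\frac{\|\mu_U\|^2}{\max\{|U|,1\}}\le\frac{R^2(D_{\rm del}+n+N)}d .$$
Dividing by $N$ proves the claim. ∎

## D Proof of Theorem 4.2

Item 1 is Theorem 3.1 with $s\le\mathrm{polylog}\,d$. The other two items rest on the following lemma.

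**Lemma D.1.** Let $s\le\mathrm{polylog}\,d$ and $mv\ge1$. There is a constant $C_1\ge1$ such that, if $n\Lambda^{C_1}\le\min\{m,\sqrt{vd}\}$, then w.h.p. $L_{\rm best}\ge\log2-o(1)$ and some iterate has training loss at most $1/d$.

*Proof.* **Memorizing the noise.** For $i\notin S$ the variables $z_{ji}=y_jx_{ji}$ are i.i.d. standard Gaussians. Put $h_i=\sum_{j\le n}z_{ji}$. Define $c_i=bg_ih_i/(d-s)$ for $i\notin S$, and $c_i=0$ for $i\in S$. Then
$$y_j\langle c\odot g,x_j\rangle=\frac1{d-s}\sum_{i\notin S}b\,g_i^2h_iz_{ji}.$$
The summands are independent and have variance $O(n)$. By Wick's formula their mean is $1+2\cdot\mathbf 1\{j\in B_0\}$. Chebyshev's inequality shows that all $n$ margins are at least $1/2$, except with probability $O(n^2/d)=o(1)$. Also $\mathbb E\|c\|^2=O(n^2/d)$, so w.h.p. $\|c\|\lesssim n/\sqrt d$.

Since $pd\ge vd\ge n$, (1) gives $\Delta\lesssim\sqrt{vd/n}$ and $\nu\lesssim\sqrt{pd/n}$. The error in Lemma B.2 is therefore $\lesssim\sqrt{n/m}$, which is below $1/4$ for large $C_1$. Multiply the resulting coefficients by $4\log T$. We obtain $\kappa$ with $L_\tau(F_\kappa)\le1/T$ for all $\tau$, and
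$$\|\kappa\|_1\lesssim W:=\frac n{\sqrt{vd}}\sqrt{\frac{pd}n},\qquad\text{where }1\le W\le\sqrt d .$$

**Converging phase.** Lemma B.3 gives $\Gamma_t\lesssim W$ for all $t\le T^\star$, so $T^\star=T$. It also gives $\eta\sum_{\tau=1}^{T-1}L_\tau(F^{(\tau)})\lesssim W$. Since $\eta T\ge d^2$, some $Q$ consecutive steps have average batch loss $\lesssim d^{-3/2}$.

One step changes $(a_r\gamma_r)_r$ by at most $2\eta d^3$ in $\ell_1$ norm. Together with Lemma B.1, this shows that the training outputs change by less than $1$ during these $Q$ steps. So the first of these iterates has loss $\lesssim d^{-3/2}$ on the whole training set.

**Generalization analysis.** Since $pd\ge\Lambda^2$, w.h.p. every neuron keeps at least $pd/4$ coordinates outside $S$. The chi-square lower tail then gives $\nu_r^2\ge pd/(8b)$ for all $r$. Since $s\lesssim1$, we have $\sum_i|g_i\mu_i|\lesssim1$. By Lemma B.1,
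$$|\langle\hat w_r^{(t)},(0,\mu)\rangle|\lesssim\sqrt{\frac n{pd}}\qquad\text{for }1\le t\le T.$$
The Lipschitz constant of $F^{(t)}$ in the direction $\mu$ is therefore
$$\lesssim\Gamma_t\sqrt{\frac n{pd}}\lesssim\frac n{\sqrt{vd}},$$
which is $o(1)$ for large $C_1$.

Let $x^\perp$ be the component of $x$ orthogonal to $\mu$. It is independent of $y$, and $y$ is a uniform sign. Hence, uniformly in $t$,
$$L_{\mathcal D}(F^{(t)})\ge\mathbb E\,\ell(yF^{(t)}(x^\perp))-o(1)\ge\log2-o(1).$$
For $t=0$ the same bound follows from $|F^{(0)}(x)|\le2m\alpha^2\|\bar x\|$. ∎

Take $C\ge C_1+1$. Item 3 follows directly from Lemma D.1.

For item 2, the hypothesis forces either $n\le3d/(m\Lambda^C)$ or $n\le3\sqrt{vd}/\Lambda^C$. In the second case, Lemma D.1 applies if $m\ge n\Lambda^{C_1}$, and otherwise $mn\le n^2\Lambda^{C_1}=o(d)$. So it remains to treat $mn=o(d)$. In that case $\mathbb E\|P\mu\|^2=o(1)$, and (10) with Markov's inequality gives $L_{\rm best}\ge\log2-o(1)$ w.h.p. ∎
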